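# Computing Lower Bounds on Basket Option Prices by Counting the Long Calls in Optimal Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the prices of $n$ assets and of finitely many calls on each are known and consistent. We ask how many calls an optimal sub-replicating portfolio for a basket option holds long. We show that the butterfly spreads of unit height at its long strikes cost at most 1 in total. If every such spread costs at least $\delta>0$, then at most $1/\delta$ calls are held long, whatever $n$ is. The static-arbitrage lower bound can then be computed exactly in time $2^{1/\delta}$ times a polynomial, for rational data in binary and weights of either sign. The constant 1 is sharp, and exponential dependence on $1/\delta$ is necessary under the Exponential Time Hypothesis.

KEYWORDS: Basket option; Static-arbitrage bound; Butterfly spread; Separation problem; Fixed-parameter tractability

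## 1 Introduction

A European basket call pays $(w\cdot S(T)-K)^+$, where $S(T)$ is the vector of $n$ asset prices at maturity, $w$ is a weight vector and $K$ is the strike. Calls on the individual assets do not determine its price, but they confine it to an interval. The lower end is the price of the most expensive portfolio of cash, assets and calls that never pays more than the basket option. This paper concerns the shape of that portfolio and the cost of finding it.

The upper end is well understood: the optimal portfolio typically buys one or two calls on every asset [9]. Less is known about the lower end. Hobson et al. [8] describe optimal portfolios for two assets and a continuum of strikes. d'Aspremont and El Ghaoui [5] solve the case of one option per asset. Peña et al. [13] obtain tractable linear programs for two assets, and for any number of assets with one forward and one call each. Multi-asset bounds in general are NP-hard [2].

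For arbitrary numbers of assets and strikes, the closest result to ours is due to Cho, Kim and Lee [4]. They reduce the lower bound to a finite linear program and solve its separation problem by dynamic programming over the values of the basket. This takes polynomial time if the weights and strikes are integers of polynomial magnitude. The running time is exponential in their number of digits. Later work includes cutting-plane algorithms for general piecewise affine payoffs [12], and a rearrangement construction whose portfolios are sparse and nearly optimal in examples [1]. We know of no exact polynomial bound for many assets with several calls each that avoids the arithmetic assumption of [4].

In this paper, we ask how many calls an optimal sub-replicating portfolio holds long. The answer depends on the quoted prices, which play no role in the complexity bound of [4]. Assuming that the assets themselves are quoted and that the quotes are consistent, we prove the following.

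- In every optimal portfolio, the unit butterfly spreads at the long strikes have total price at most 1, summed over all assets (Proposition 1). If each costs at least $\delta$, at most $1/\delta$ calls are held long. Both bounds are sharp (Proposition 7).
- Under the same condition, the exact lower bound is computable in time $2^{1/\delta}$ times a polynomial in the binary input length (Corollary 5). For fixed $\delta$ this removes the arithmetic assumption of [4]. The result extends to several baskets, quoted basket options and bid-ask spreads on options (Proposition 6).
- The problem is NP-hard with at most two calls per asset and $\delta\ge1/(5n)$. Under the Exponential Time Hypothesis, $2^{1/\delta}$ cannot be replaced by $2^{o(1/\delta)}$ (Proposition 8).

Two ingredients are borrowed. The first is that a vertex of a box cut by one hyperplane has at most one coordinate strictly between its bounds. This fact lies behind the discretization in [4] and behind bounds of Shapley–Folkman type such as [16]. The second is the use of the ellipsoid method with an oracle that either cuts off a point or turns it into a solution, as in Carr et al. [3]. The new ingredient is a trade that raises the price of any portfolio with too many long calls while preserving sub-replication.

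Section 2.1 bounds the long positions, Section 2.2 gives the algorithm, and Section 2.3 treats the extensions. Section 3 proves sharpness, and Section 4 concludes.

## 2 Solution Approach

### 2.1 Counting the long calls

The weights $w_i$ are nonzero and may have either sign. We make the following assumptions.

**Assumption 1.** For each asset $i$, prices $c_{ij}$ are given for the payoffs $(S_i(T)-K_{ij})^+$, where $0=K_{i0}<K_{i1}<\dots<K_{im_i}$ and $m_i\ge1$. In particular, $c_{i0}=S_i(0)$ is known.

**Assumption 2.** Some distribution on $\mathbb R^n_+$ reproduces all the prices $c_{ij}$.

**Assumption 3.** The interest rate is zero, and there are no trading costs or restrictions.

In statements about running time, the data are rational and $\Lambda$ denotes their total binary length.

A portfolio $x=(z,y)$ has payoff and price
$$f_x(s)=z+\sum_{i=1}^n\sum_{j=0}^{m_i}y_{ij}(s_i-K_{ij})^+,\qquad c(x)=z+\sum_{i=1}^n\sum_{j=0}^{m_i}c_{ij}y_{ij}.$$
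As in [4, 13], the lower bound is
$$L=\max\big\{c(x)\ \big|\ f_x(s)\le(w\cdot s-K)^+\ \ \forall s\in\mathbb R^n_+\big\}.\tag{1}$$
Every distribution that reproduces the quotes gives the basket call a price of at least $L$.

The hyperplanes $s_i=K_{ij}$ and $w\cdot s=K$ divide $\mathbb R^n_+$ into pointed polyhedra on which both sides of the constraint are affine. It is therefore enough to impose the constraint at their vertices, which form the set $\mathfrak C_0$ of [4], and along their extreme rays. So the feasible set $P$ of (1) is a polyhedron, and the maximum is attained. For rational data, each of these inequalities has length polynomial in $\Lambda$.

Put $\eta_i=\sum_{j=0}^{m_i}y_{ij}$. Letting $s$ tend to infinity along a ray shows that every $x\in P$ satisfies
$$\eta\cdot\lambda\le(w\cdot\lambda)^+,\qquad\forall\lambda\in\mathbb R^n_+.\tag{2}$$
Since $f_x(s)-\eta\cdot s$ is bounded, (2) implies that $f_x(s)-(w\cdot s-K)^+$ is bounded above on $\mathbb R^n_+$, whether or not $x$ is feasible.

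For $j\ge1$, let $h_{ij}$ be the continuous function that equals 1 at $K_{ij}$ and 0 at the other strikes of asset $i$, is affine between consecutive strikes, and is constant beyond the last. We call it the *unit butterfly* at $K_{ij}$. For $j=m_i$ it is a call spread. Its price is
$$p_{ij}=q_{ij}-q_{i,j+1}\ge0,\qquad\text{where}\quad q_{ij}=\frac{c_{i,j-1}-c_{ij}}{K_{ij}-K_{i,j-1}},\quad q_{i,m_i+1}=0.$$
A strike $K_{ij}$ with $j\ge1$ is *long* in $x$ if $y_{ij}>0$ and *short* if $y_{ij}<0$. Positions in the assets themselves are not counted. We write
$$p(x)=\sum_{(i,j):\ j\ge1,\ y_{ij}>0}p_{ij}.$$

We now describe the trade. Call a strike *active* in $x$ if it is zero, long or short. For each asset $i$, let $b_i:\mathbb R_+\to[0,1]$ be the continuous function that

- equals 1 at the long strikes,
- equals 0 at zero and at the short strikes,
- is affine between consecutive active strikes and constant beyond the last one.

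Let $d$ be the portfolio with payoff $\sum_i b_i(s_i)-1$. For $j\ge1$, its position $d_{ij}$ is the jump in the slope of $b_i$ at $K_{ij}$. Thus $d_{ij}\le0$ at long strikes, $d_{ij}\ge0$ at short strikes, and $d_{ij}=0$ at inactive strikes. Moreover, $d_{ij}<0$ at the smallest long strike of an asset. If $x$ has a long strike, we can therefore define
$$\Phi(x)=x+td,\qquad t=\min\{-y_{ij}/d_{ij}\mid j\ge1,\ d_{ij}\ne0\}>0.$$
For $j\ge1$, each position of $\Phi(x)$ lies between 0 and $y_{ij}$, and at least one nonzero position becomes zero. The vector $\eta$ is unchanged because the $b_i$ are bounded. Finally, $b_i=\sum_{j\ge1}b_i(K_{ij})h_{ij}$, so
$$c(\Phi(x))\ge c(x)+t\,\big(p(x)-1\big).\tag{3}$$
The trade adds a bump of height $t$ to every asset with a long strike, but it withdraws the amount $t$ of cash only once. We show that this is enough.

**Proposition 1** *Suppose that Assumptions 1 to 3 hold. Then every optimal solution $x$ of* (1) *satisfies $p(x)\le1$. In particular, if all $p_{ij}\ge\delta>0$, then $x$ has at most $1/\delta$ long strikes.*

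Proof: Suppose that $x$ is feasible and $p(x)>1$. By (3), it suffices to show that $\Phi(x)$ is feasible. Fix $s\in\mathbb R^n_+$. Lemma 2 below gives a point $s'$ with $w\cdot s'=w\cdot s$, $f_{\Phi(x)}(s')\ge f_{\Phi(x)}(s)$ and $\sum_ib_i(s_i')\le1$. Hence
$$f_{\Phi(x)}(s)\le f_{\Phi(x)}(s')=f_x(s')+t\Big(\sum_ib_i(s'_i)-1\Big)\le f_x(s').\tag{4}$$
The last term is at most $(w\cdot s'-K)^+=(w\cdot s-K)^+$. ■

**Lemma 2** *Let $x$ satisfy* (2), *let $b_i$ be its functions, and let $x'$ be either $x$ or $\Phi(x)$. For every $s\in\mathbb R^n_+$ there is $s'\in\mathbb R^n_+$ such that*

*(i) $w\cdot s'=w\cdot s$ and $f_{x'}(s')\ge f_{x'}(s)$;*

*(ii) for all but at most one $i$, the coordinate $s_i'$ is a strike of asset $i$ and $b_i(s'_i)=0$.*

*Such a point is found by solving one linear program.*

Proof: For each $i$, choose a closed interval $I_i\ni s_i$ as follows.

- If $b_i(s_i)>0$, take the closure of the connected component of $\{b_i>0\}$ containing $s_i$. Its interior contains no short strike of $x$, hence none of $x'$.
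- If $b_i(s_i)=0$ and $s_i$ is a strike, take $I_i=\{s_i\}$.
- Otherwise, take the interval between the two strikes adjacent to $s_i$, or $[K_{im_i},\infty)$ if $s_i>K_{im_i}$. On this interval $b_i$ is affine, nonnegative and zero at an interior point. So it vanishes identically there.

In all cases the finite endpoints of $I_i$ are strikes at which $b_i$ vanishes. Also, the separable function $f_{x'}$ is convex on the box $\prod_iI_i$. Using the right slopes at $s$, form an affine function that agrees with $f_{x'}$ at $s$ and lies below it on the box. Maximize this function over
$$\Big\{u\in\prod_iI_i\ \Big|\ w\cdot u=w\cdot s\Big\}.\tag{5}$$
This polyhedron is pointed and contains $s$. The objective is bounded above on it because $x'$ satisfies (2). Hence there is an optimal vertex $s'$, and it satisfies (i). Since (5) is a box cut by one equation, at least $n-1$ coordinates of $s'$ are endpoints of their intervals. This gives (ii). ■

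For an illustration, let each asset have five strikes at the 10, 25, 50, 75 and 90 percent quantiles of a lognormal distribution. This resembles the way currency options are quoted. As the variance tends to zero, the $p_{ij}$ tend to about $0.17$, $0.20$, $0.26$, $0.20$ and $0.17$. For small variances, an optimal portfolio therefore holds at most six calls long, even if the basket has thousands of assets.

The experiments in [4] show ranges in which the lower bound stays at the intrinsic value as strikes are added. Proposition 1 gives a sufficient condition for the bound to be intrinsic. Suppose that all $p_{ij}>0$, and put $\bar K_i=K_{im_i}+c_{im_i}/p_{im_i}$. Let $\mu_i$ have mass $1-q_{i1}$ at 0, mass $p_{ij}$ at $K_{ij}$ for $1\le j<m_i$, and mass $p_{im_i}$ at $\bar K_i$. Its call price function $C_i$ interpolates the quotes linearly. Let $\alpha_i=C_i(S_i(0))$ be the resulting at-the-money price.

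**Corollary 3** *Suppose that Assumptions 1 to 3 hold and all $p_{ij}\ge\delta>0$. If*
$$\sum_{i\notin\mathcal A}|w_i|\alpha_i\ \ge\ \max_i|w_i|\bar K_i$$
*for every set $\mathcal A$ of at most $1/\delta$ assets, then $L=(w\cdot S(0)-K)^+$ for every $K$.*

Proof: The portfolios with payoffs $0$ and $w\cdot s-K$ show that $L\ge(w\cdot S(0)-K)^+$. Let $x$ be optimal, and let $\mathcal A$ be the set of assets with a long strike. By Proposition 1, $|\mathcal A|\le1/\delta$. Write the assumed inequality for this set as $V\ge H$.

Choose $X_i\sim\mu_i$ for $i\in\mathcal A$ one at a time, making $w_iX_i$ countermonotonic with the weighted sum of its predecessors. The sum of a nondecreasing and a nonincreasing function, each of oscillation at most $H$, has oscillation at most $H$. So the centered variable $D=\sum_{i\in\mathcal A}w_i(X_i-S_i(0))$ satisfies $|D|\le H$. For $i\notin\mathcal A$, set
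$$X_i=S_i(0)-\operatorname{sgn}(w_i)\,\alpha_iD/V.$$
Then $w\cdot X=w\cdot S(0)$. For $i\notin\mathcal A$, the variable $X_i$ has mean $S_i(0)$ and $|X_i-S_i(0)|\le\alpha_i\le S_i(0)$. In particular, $X_i\ge0$.

We claim that $\mathsf E(X_i-k)^+\le C_i(k)$ for $i\notin\mathcal A$ and $k\ge0$. If $|k-S_i(0)|\ge\alpha_i$, the left side is $(S_i(0)-k)^+$ and the claim is Jensen's inequality. Otherwise,
$$\mathsf E(X_i-k)^+\le\tfrac12\big(\alpha_i+S_i(0)-k\big)\le\alpha_i-(k-S_i(0))^+\le C_i(k),$$
where the last step uses that $C_i$ is nonincreasing and 1-Lipschitz. The assets outside $\mathcal A$ have no long strikes, so $c(x)\le\mathsf Ef_x(X)\le(w\cdot S(0)-K)^+$. ■

For identical quotes and equal weights, the condition holds once $n\ge1/\delta+\bar K_1/\alpha_1$. We do not claim that this threshold is optimal. A related theorem for identical marginals with a density bounded away from zero is proved in [14].

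### 2.2 Solving a relaxed separation problem

The separation problem of [4] asks whether a given portfolio is feasible. That portfolio may have many long strikes, so Proposition 1 does not apply to it. Nor can we add $p(x)\le1$ as a constraint, since it is not convex. Instead, we allow the oracle to answer with a different portfolio that is feasible and at least as valuable.

Call $K_{ij}$ an *interior* strike if $1\le j<m_i$. Let $\kappa$ be the largest number of interior strikes, over all assets, whose prices $p_{ij}$ sum to at most 1.

**Proposition 4** *Suppose that Assumptions 1 to 3 hold. Given a rational portfolio $x$, one can find either*

*(a) an inequality valid for $P$ and violated by $x$, of length polynomial in $\Lambda$, or*

*(b) a portfolio $x^*\in P$ with $c(x^*)\ge c(x)$.*

*The time required is $2^\kappa$ times a polynomial in $\Lambda$ and the length of $x$.*

Proof: In the first step, we test (2) by two linear programs, over the sets $\{\lambda\ge0\mid\sum_i\lambda_i=1,\ \pm w\cdot\lambda\ge0\}$. If (2) fails, an optimal vertex gives (a). Assume from now on that it holds.

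In the second step, we set $x^0=x$ and compute $x^{l+1}=\Phi(x^l)$ as long as $p(x^l)>1$. Each iteration closes a call position and opens none. The process therefore stops at some $x^*=x^k$ with $k\le\sum_im_i$. All iterates satisfy (2), and $c(x^*)\ge c(x)$ by (3).

The iterates have polynomial length. Indeed, an iteration has the form $x\mapsto x-(y_{ij}/d_{ij})d$, where $d$ depends only on the strikes and on a sign pattern. It multiplies $x$ by a matrix of length polynomial in $\Lambda$, and a product of $k$ such matrices again has polynomial length.

In the third step, we test $x^*$. Let $b_i$ be its functions, and let $k_i$ be its number of long interior strikes on asset $i$. Then $\sum_ik_i\le\kappa$. The connected components of $\{b_i=0\}$ are closed intervals that contain no long strike. Two consecutive components are separated by a long strike. That strike is interior, because the later component begins at a larger strike. Hence there are at most $1+k_i\le2^{k_i}$ components.

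Consider the boxes of the following form. One coordinate $i$ ranges between two consecutive strikes, or over $[K_{im_i},\infty)$. Every other coordinate $i'$ ranges over a component of $\{b_{i'}=0\}$. There are at most $2^\kappa\sum_i(m_i+1)$ such boxes. By Lemma 2 with $x'=x=x^*$, if $x^*$ violates the constraint of (1) anywhere, it does so in one of them.

On each box, $f_{x^*}(s)-(w\cdot s-K)^+$ is a sum of concave piecewise affine functions and is bounded above. We maximize it by a linear program of polynomial size. If no maximum is positive, we have (b).

Otherwise, the fourth step produces (a). Take a polyhedron of the subdivision in Section 2.1 that contains a violating point. Maximizing the violation over it gives a vertex $s^k\in\mathfrak C_0$ with $f_{x^k}(s^k)>(w\cdot s^k-K)^+$. For $l=k-1,\dots,0$, apply Lemma 2 to $x^l$, $\Phi(x^l)$ and $s^{l+1}$, and call the result $s^l$. The inequalities in (4) do not use feasibility, so
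$$w\cdot s^l=w\cdot s^k,\qquad f_{x^l}(s^l)\ge f_{x^{l+1}}(s^{l+1}).$$
Thus $x$ violates the constraint at $s^0$. Each $s^l$ with $l<k$ is a vertex of a polyhedron (5) described by strikes, $w$ and the number $w\cdot s^k$. Its length is therefore polynomial in $\Lambda$. ■

The procedure is summarized below.

**Algorithm** `Reduce_or_Separate`

(1) if $x$ violates condition (2), then return a violated inequality;

(2) set $x^0=x$ and $k=0$; while $p(x^k)>1$ { set $x^{k+1}=\Phi(x^k)$ and increase $k$ by 1; }

(3) maximize $f_{x^k}(s)-(w\cdot s-K)^+$ over each box; if no maximum is positive, then return $x^k$; else find a violating point $s\in\mathfrak C_0$;

(4) for $l=k-1$ to $0$ { replace $s$ by the point of Lemma 2 for $x^l$ and $\Phi(x^l)$; } return the constraint at $s$.

To pass to optimization we use [6, Theorem 6.4.1]. Given a separation oracle for a polyhedron and a bound on the length of each defining inequality, the ellipsoid method finds a point of the polyhedron or proves it empty in oracle-polynomial time.

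**Corollary 5** *Suppose that Assumptions 1 to 3 hold. Then $L$ and an optimal portfolio can be computed exactly in time $2^\kappa\Lambda^{O(1)}$. If $p_{ij}\ge\delta>0$ at every interior strike, the time is at most $2^{1/\delta}\Lambda^{O(1)}$.*

Proof: For a rational $v$, run the ellipsoid method on $P_v=\{x\in P\mid c(x)\ge v\}$. Answer a query $x$ with the inequality $c(x)\ge v$ if this is violated. Otherwise call `Reduce_or_Separate`. In case (a), pass on its inequality. In case (b), stop, since $x^*\in P_v$.

Every answer passed on is a correct separation answer. The run is therefore an initial part of a run with a genuine oracle, and it makes polynomially many queries. Thus we can decide whether $L\ge v$, and find a point of $P_v$ if so.

The inequalities defining $P$ have polynomial length, so $L$ is a rational number of polynomial length [15, Chapter 10]. Bisection followed by continued fraction rounding recovers it exactly [15, Chapter 6]. A final run with $v=L$ gives an optimal portfolio. The last statement follows from $\kappa\le1/\delta$. ■

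With one call per asset there are no interior strikes, so $\kappa=0$ for all prices. This recovers the tractability of the forward-and-one-call case in [13]. The oracle can also be used in the constraint generation loop of [4] in place of the ellipsoid method. If $x$ is optimal for a relaxation of (1), outcome (b) gives $c(x^*)\ge c(x)\ge L$, so $x^*$ is optimal.

### 2.3 Extension to several baskets and bid-ask spreads

Let the rows of an $r\times n$ matrix $W$ define $r$ baskets. We enlarge the problem in three ways.

- The payoff to be sub-replicated is any linear combination of calls on these baskets. A change of sign then covers upper bounds as well.
- The portfolio may contain quoted calls on these baskets, at arbitrary prices. Each basket has at most $\ell\ge1$ strikes, counting those in the target payoff.
- Options may have bid-ask spreads, while the assets trade without cost. Long option positions are valued at the bid and short ones at the ask.

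The $c_{ij}$ are now any single-asset prices within the spreads that satisfy Assumption 2, and the $p_{ij}$ are computed from them. The optimal value is $+\infty$ exactly when some portfolio with nonpositive payoff has positive value. For $r=1$, the problem thus includes detecting such an arbitrage between options on an index and options on its constituents.

**Proposition 6** *In this setting, every optimal portfolio satisfies $p(x)\le r$, where only single-asset calls enter $p(x)$. If all $p_{ij}\ge\delta>0$, the optimal value, finite or not, can be computed exactly in time $2^{r/\delta}(\ell+1)^r\Lambda^{O(1)}$.*

Proof: Let $f_x$ denote the payoff of the cash and single-asset positions. The constraint reads $f_x(s)\le\psi(Ws)$, where $\psi$ is the target payoff minus the basket options held. As before, subdividing at all strikes shows that the feasible set is a polyhedron with inequalities of polynomial length. It is nonempty because the target has linear growth.

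Replace (2) by $\eta\cdot\lambda\le\psi_0(W\lambda)$ for all $\lambda\ge0$, where $\psi_0$ is $\psi$ with all strikes set to zero. This condition is necessary, and it implies that $f_x(s)-\psi(Ws)$ is bounded above. It is tested by $2^r$ linear programs, one for each sign pattern of $W\lambda$.

In Lemma 2, replace the equation in (5) by $Wu=Ws$. A vertex then has at most $r$ coordinates that are not endpoints, so $\sum_ib_i(s_i')\le r$. Accordingly, let $d$ have payoff $\sum_ib_i(s_i)-r$. Then (4) still holds, and $\Phi$ does not change $\psi$. Since $\Phi$ only moves call positions toward zero, it does not increase the amount lost to spreads. The value therefore rises by at least $t(p(x)-r)$. This proves the first statement.

For the oracle, apply $\Phi$ until $p(x^*)\le r$. At most $r/\delta$ long strikes remain. Cutting the axes at these strikes gives at most $2^{r/\delta}$ boxes on which $f_{x^*}$ is concave. Intersect each box with each of the at most $(\ell+1)^r$ regions on which all basket calls are affine. On each intersection the violation is maximized by a linear program. A violating vertex of the subdivision is carried back to $x$ as in Proposition 4, with $Ws$ fixed throughout.

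Finally, the value of a portfolio is a minimum of linear functions of polynomial length, and a minimizing one can be read from the signs of the positions. Its superlevel sets are thus easy to separate, and the proof of Corollary 5 applies. Unboundedness is detected by testing one $v$ above the a priori bound on a finite optimal value. ■

## 3 Sharpness Results

We return to problem (1). All instances below satisfy Assumptions 1 to 3.

**Number of long calls.** The constant in Proposition 1 cannot be lowered, even if one asks for only one optimal portfolio.

**Proposition 7** *Let $n\ge3$ be odd and $0<\delta<1/n$. There is an instance with $n$ assets and $\min p_{ij}=\delta$ in which every optimal portfolio $x$ has at least $n$ long strikes. In particular, $p(x)\ge n\delta$.*

Proof: Take unit weights, $K=n$, and strikes $0,1,2$. Generate the quotes of each asset from the law with mass $\delta$ at 1 and mass $(1-\delta)/2$ at each of 0 and 2. Then $p_{i1}=\delta$ and $p_{i2}=(1-\delta)/2\ge\delta$.

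The distance from $s_i$ to $\{0,2\}$ is $\rho(s_i)=s_i-2(s_i-1)^++2(s_i-2)^+$, and its price is $\delta$. Since $n$ is odd, the triangle inequality gives $|\sum_is_i-n|\ge1-\sum_i\rho(s_i)$. Hence
$$\frac12\Big(\sum_is_i-n+1-\sum_i\rho(s_i)\Big)\le\Big(\sum_is_i-n\Big)^+,$$
and $L\ge(1-n\delta)/2>0$.

Now let $x$ be feasible with $y_{k1}\le0$ for some $k$. Set $X_k=1$, and couple the other assets in pairs $(Y,2-Y)$ with the given law. Then $\sum_iX_i=n$. This distribution reproduces every quote except that of the call on asset $k$ at strike 1, which it prices lower. Thus $c(x)\le\mathsf Ef_x(X)\le0$, and $x$ is not optimal. ■

As $\delta$ increases to $1/n$, the total $n\delta$ tends to 1, and eventually $n=\lfloor1/\delta\rfloor$.

**Running time.** Haus [7] encodes Partition as a mixability problem for two-point marginals. Quotes that force such marginals have butterflies of price zero. When all butterflies have positive prices, the marginals can move between strikes and absorb a small imbalance, so a different construction is needed.

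Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$. By [11], it also excludes time subexponential in the number of variables plus clauses.

**Proposition 8** *Deciding whether $L=0$ is NP-hard, even for instances with positive integer weights, strikes $K_{ij}\in\{0,1,2\}$ and $\delta:=\min p_{ij}\ge1/(5n)$. Under ETH, it cannot be done in time $2^{o(1/\delta)}\Lambda^{O(1)}$ or $2^{o(\kappa)}\Lambda^{O(1)}$.*

Proof: Let $a_1,\dots,a_N$ be nonnegative integers, with $N$ even and $A=\sum_ia_i>0$. A *balanced partition* is a set $I$ with $|I|=N/2$ and $\sum_{i\in I}a_i=A/2$. The standard reduction from 3-SAT through Subset Sum to Partition uses a number of integers linear in the number of variables plus clauses. Padding with equally many zeros lets us require $|I|=N/2$. Deciding whether a balanced partition exists is therefore NP-hard, and under ETH it cannot be done in time $2^{o(N)}$ times a polynomial.

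*The instance.* We use $n=N+1$ assets. Asset 0 has strikes $0,1$, and we write $u$ for its terminal price. Assets $1,\dots,N$ have strikes $0,1,2$. Set
$$w_0=15A,\qquad w_i=10A+a_i,\qquad K=\sum_{i=1}^Nw_i.$$
Write $\beta=w_0u+\sum_{i\ge1}w_is_i$ and $\tau=N-\sum_{i\ge1}s_i$, and let
$$Q=\big\{(u,s)\in[0,1]\times[0,2]^N\ \big|\ \beta=K\big\}.$$
On $Q$ we have $15Au=10A\tau+\sum_ia_i(1-s_i)$, and so
$$|\tau-3u/2|\le1/10.\tag{6}$$

For $k=1,\dots,N$, let $I_k$ consist of $N/2-1$ indices other than $k$ with the largest $a_i$. Let $v^k$ be the point with $u=1$, $s_i=2$ for $i\in I_k$,
$$s_k=\theta_k:=\frac{6A-2\sum_{i\in I_k}a_i}{10A+a_k},$$
and all other coordinates zero. Then $2/5\le\theta_k\le3/5$ and $v^k\in Q$.

Generate the quotes from the following distribution $\pi$. With probability $1/2$, we have $u=0$ and the $s_i$ are independent and uniform on $\{0,2\}$. Each $v^k$ has probability $1/(2N)$. The quotes are computable in polynomial time, and $\mathsf E_\pi\beta=K$. Moreover,
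$$p_{01}=\frac12,\qquad p_{k1}=\frac{\theta_k}{2N}\ge\frac1{5N},\qquad p_{k2}\ge\frac14.$$
Thus $1/\delta\le5N$ and $\kappa\le N$. It remains to prove that $L=0$ if and only if a balanced partition exists.

*Suppose that $I$ is a balanced partition.* Replace the first half of $\pi$ by the two points $(0,2\cdot\mathbf 1_I)$ and $(0,2\cdot\mathbf 1_{I^c})$, each with probability $1/4$. The marginals are unchanged, and now $\beta=K$ almost surely. Hence $L=0$.

*Suppose that there is none.* Put $h(\xi)=\min(\xi,2-\xi)$ and $\gamma_k=3/(2\theta_k)-1\ge3/2$. The function
$$G(u,s)=\sum_{k=1}^N\gamma_kh(s_k)-\tau+\frac u2$$
is concave and is the payoff of a portfolio. It has mean zero on the first half of $\pi$, and $G(v^k)=(\gamma_k+1)\theta_k-3/2=0$. So its price is zero.

A vertex of $Q$ has at most one coordinate strictly between its bounds. There are three cases.

1. All $s_i\in\{0,2\}$. Then $\tau$ is an even integer, so $\tau=0$ by (6). If $u=0$, the set $\{i\mid s_i=2\}$ would be a balanced partition. Hence $G=u/2>0$.
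2. Some $s_k\in(0,2)$ and $u=0$. Then $\tau+s_k$ is an even integer and $|\tau|\le1/10$. So $h(s_k)=|\tau|>0$, and $G=\gamma_k|\tau|-\tau>0$.
3. Some $s_k\in(0,2)$ and $u=1$. By (6), the even integer $\tau+s_k$ equals 2. Thus $s_k\le3/5$, and exactly $N/2-1$ of the $s_i$ equal 2. The equation $\beta=K$ and the choice of $I_k$ give $s_k\ge\theta_k$. Hence $G=(\gamma_k+1)s_k-3/2\ge0$.

So $G\ge0$ at every vertex, with strict inequality where $u<1$. For some $\varepsilon>0$, the convex function $g=\varepsilon(1-u)-G$ is therefore nonpositive at all vertices, and hence on $Q$. It is the payoff of a portfolio with price $\varepsilon/2$.

Let $e=(u-1)^++\sum_k(s_k-2)^+$, which has price zero. By Hoffman's bound [10], the distance from a point to a nonempty polyhedron is at most a constant times the total violation of its constraints. Since $g$ is Lipschitz, there is $M>0$ with $g\le M(|\beta-K|+e)$ on $\mathbb R^{N+1}_+$. Consequently,
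$$\frac12\Big(\frac gM-e+\beta-K\Big)\le(\beta-K)^+.$$
The left side is the payoff of a portfolio with price $\varepsilon/(4M)$, so $L>0$. ■

## 4 Conclusion

When the assets and finitely many calls on each are consistently quoted, the unit butterflies at the long strikes of an optimal sub-replicating portfolio cost at most 1 in total. The trade that proves this also gives a relaxed separation oracle. If the butterfly prices are bounded below by a fixed $\delta>0$, the exact lower bound is therefore computable in polynomial time for arbitrary rational weights and strikes. Under ETH, the exponent $1/\delta$ is optimal up to a constant factor.

The prices $p_{ij}$ of one asset sum to at most 1, so $\delta\le1/m_i$. Our guarantee is thus strongest for large baskets with a few well-spaced strikes per asset, whereas that of [4] also covers fine strike grids when the data are small integers. We have not tested the algorithm numerically. It remains open whether a shape condition on the butterfly prices, such as unimodality, gives polynomial time on fine grids with arbitrary weights.
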